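\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\skeww}{skew}
\DeclareMathOperator{\herm}{herm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rnn}{\mathbb{R}^{n\times n}}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Locally closest normal matrices, counted!}
\author{Claude}
\date{Autonomous unpublished manuscript}
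\maketitle

\begin{abstract}
We study how many local minimizers the nearest normal matrix problem can have in the Frobenius distance. Noferini and Zhukov proved that their number is finite for almost every $n\times n$ input. We show that its largest finite value is $2^{\Theta(n^2)}$: it lies between $16^{\lfloor n/40\rfloor^2}$ and $(2n)^n4^{n^2}$, and it is attained on a nonempty open set of inputs. We also prove that the inputs with infinitely many local minimizers have real codimension at least $2$, and that a Gaussian input has on average at most $2^{n(n-1)/2}$ local minimizers. The growth rate $2^{\Theta(n^2)}$ holds for the nearest real normal matrix problem as well.
\end{abstract}

\section{Introduction}

Let $\V_n=\{X\in\Cnn: XX^*=X^*X\}$ be the set of \emph{normal} matrices. Given $A\in\Cnn$, the nearest normal matrix problem asks to minimize
\[ d_A:\V_n\to\R,\qquad d_A(X)=\|A-X\|_F^2 . \]
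The problem goes back to Causey \cite{Causey}, and it is reviewed in \cite{Higham,NP}. The standard algorithms for it are local. This is true of the Jacobi-type methods of Gabriel \cite{Gabriel} and Ruhe \cite{Ruhe}, of the gradient system of Guglielmi and Scalone \cite{GS}, and of the Riemannian methods of Noferini and Zhukov \cite{NZ} and Bierly \cite{Bierly}. It is therefore natural to ask at how many points such an algorithm can get trapped. We denote by $\nu(A)$ the number, possibly infinite, of local minimizers of $d_A$, and we set
\[ \mu(n):=\sup\{\nu(A): A\in\Cnn,\ \nu(A)<\infty\}. \]

The closest earlier work is \cite{NZ}. Its main theorem implies that, for almost every $A$, the local minimizers are finitely many, are nondegenerate, and have distinct eigenvalues. The same paper shows that $\mu(2)=1$ and exhibits a nonglobal local minimizer for $n=3$. The finiteness proof rests on Sard's theorem and compactness, and does not estimate $\nu(A)$. Some information also comes from general theories. A result of Drusvyatskiy, Ioffe and Lewis \cite[Corollary 4.3]{DIL} on semialgebraic optimization gives an unspecified bound on $\nu(A)$ for generic $A$, and B\'ezout-type estimates for the stationary points of a distance function are central to the theory of the Euclidean distance degree \cite{DHOST}. These results do not produce local minimizers, and we know of no earlier lower bound on $\mu(n)$ that grows with $n$.

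Our main result, Theorem \ref{thm:main}, is a quantitative version of the finiteness theorem of \cite{NZ} in which the order of the exponent is sharp. For every $n$,
\begin{equation}\label{eq:main}
 16^{\lfloor n/40\rfloor^2}\ \le\ \mu(n)\ \le\ (2n)^n\,4^{n^2}.
\end{equation}
Moreover, $\nu(A)\le\mu(n)$ outside a semialgebraic set of real codimension at least $2$, and equality holds on a nonempty open set. In particular, discarding a null set of inputs does not lower the count. For Gaussian inputs we prove that the expected value of $\nu(A)$ is at most $2^{n(n-1)/2}$.

Most of the work goes into the lower bound in \eqref{eq:main}. Placing copies of a fixed example along the diagonal only gives a bound of the form $2^{cn}$. We use instead four large diagonal blocks, couple them weakly, and show that $d_A$ then reproduces the solutions of a system of bilinear equations on a product of two Grassmannians. Schubert calculus counts these solutions.

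The paper is organized in six sections. Section \ref{sec:wells} recalls what we need from \cite{NZ} and develops two perturbation tools. Section \ref{sec:upper} contains the upper bounds. In Section \ref{sec:lower} we construct inputs with many local minimizers and prove the main theorem. Section \ref{sec:real} treats real normal matrices, and Section \ref{sec:conclusions} lists what remains open.

\section{Local minimizers and their perturbations}\label{sec:wells}

We use the real inner product $\langle X,Y\rangle=\Re\tr(Y^*X)$, for which Hermitian and skew-Hermitian matrices are orthogonal. We write $[X,Y]=XY-YX$, $\herm(X)=\frac12(X+X^*)$ and $\skeww(X)=\frac12(X-X^*)$, while $\diag(X)$ is the diagonal part of $X$. Finally, $\Delta(z)=\prod_{i<j}(z_i-z_j)$.

In \cite{NZ} the problem is studied on the flag manifold $\mathcal F_n=U(n)/U(1)^n$, through the function
\[ f_A([Q])=\|A\|_F^2-\|\diag(Q^*AQ)\|_F^2 . \]
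Theorem \ref{thm:NZ} collects Theorems 2.2, 3.1, 3.4 and Corollary 3.6 of that paper, in the form that we will use.

\begin{theorem}[Noferini and Zhukov]\label{thm:NZ}
For almost every $A\in\Cnn$, the number $\nu(A)$ is finite, every local minimizer of $d_A$ has distinct eigenvalues, and exactly one of them is global. Moreover, $f_A$ has exactly $n!\,\nu(A)$ local minimizers on $\mathcal F_n$, and its Hessian is positive definite at each of them.
\end{theorem}

Our construction passes through several limits, and it is convenient to count objects that survive uniform perturbations. Let $F$ be a continuous real function on a locally compact metric space. A \emph{well} of $F$ is a nonempty compact set $W$ such that $F$ is constant on $W$ and strictly larger at every other point of some neighborhood of $W$. We denote by $w(F)$ the supremum of the number of pairwise disjoint wells. Every strict local minimizer forms a well, and every point of a well is a local minimizer. Furthermore, a local minimizer that is not strict is a limit of other local minimizers. Hence
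\begin{equation}\label{eq:nuw}
 \nu(A)=w(d_A)\qquad\text{whenever }\nu(A)<\infty .
\end{equation}

Lemma \ref{lem:persist} is an elementary instance of a principle familiar from the theory of $\Gamma$-convergence \cite{KS}.

\begin{lemma}\label{lem:persist}
Let $F\ge0$, $G$ and $G_t$ ($t>0$) be continuous functions on a locally compact metric space, with $G_t\to G$ uniformly on compact sets as $t\to0$. Suppose that the restriction of $G$ to $\mathcal Z=F^{-1}(0)$ has $r$ pairwise disjoint wells. Then, for all sufficiently small $t$, the function $t^{-1}F+G_t$ has $r$ pairwise disjoint wells, contained in a compact set that does not depend on $t$.
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_r$ be the given wells. Choose pairwise disjoint compact neighborhoods $\mathcal U_j$ of $W_j$ in the ambient space, so small that $W_j$ is the set of minimizers of $G$ on $\mathcal U_j\cap\mathcal Z$. Let $W_j(t)$ be the set of minimizers of $t^{-1}F+G_t$ on $\mathcal U_j$, and fix $y\in W_j$. Every $x_t\in W_j(t)$ satisfies
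\[ t^{-1}F(x_t)+G_t(x_t)\le G_t(y). \]
If $x_t\to x$ along a sequence $t\to0$, it follows that $F(x)=0$ and $G(x)\le G(y)$, so $x\in W_j$. By compactness, $W_j(t)$ lies in the interior of $\mathcal U_j$ for all small $t$, and it is then a well.
\end{proof}

We will often take $F=0$. In this way we see, for instance, that the set $\{A: w(d_A)\ge r\}$ is open for every integer $r$.

Lemma \ref{lem:chart} describes the normal matrices near a given one, which may have multiple eigenvalues. In view of Section \ref{sec:real}, we state it over both fields.

\begin{lemma}\label{lem:chart}
Let $\mathbb F\in\{\R,\C\}$ and let $\Lambda\in\mathbb F^{n\times n}$ be normal. Let $\D$ be the set of normal matrices in $\mathbb F^{n\times n}$ that commute with $\Lambda$. Let $\K$ be the orthogonal complement, within the skew-Hermitian matrices in $\mathbb F^{n\times n}$, of those that commute with $\Lambda$. Then
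\[ \Psi(\Omega,N)=e^{\Omega}(\Lambda+N)e^{-\Omega} \]
maps an open neighborhood of $(0,0)$ in $\K\times\D$ homeomorphically onto an open neighborhood of $\Lambda$ in the set of normal matrices in $\mathbb F^{n\times n}$.
\end{lemma}

\begin{proof}
Commuting normal matrices are simultaneously unitarily diagonalizable, so their sum and difference are normal. In particular $\Psi(\Omega,N)$ is normal. Draw disjoint discs of equal radius around the distinct eigenvalues of $\Lambda$, and let $\chi$ be the function that sends each disc to its center. For a normal $X\in\mathbb F^{n\times n}$ near $\Lambda$, the matrix $\chi(X)\in\mathbb F^{n\times n}$ is normal, commutes with $X$, depends continuously on $X$, and has the same eigenvalues as $\Lambda$, with multiplicities. Thus it lies in the orbit of $\Lambda$ under unitary similarity (orthogonal similarity if $\mathbb F=\R$).

This orbit is an embedded manifold, and $\K\ni\Omega\mapsto e^\Omega\Lambda e^{-\Omega}$ parametrizes it near $\Lambda$. Hence $\chi(X)=e^{\Omega}\Lambda e^{-\Omega}$ for a unique small $\Omega\in\K$, which is continuous in $X$. Setting $N=e^{-\Omega}Xe^{\Omega}-\Lambda$, we have $N\in\D$ and $X=\Psi(\Omega,N)$. Conversely, $\chi(\Psi(\Omega,N))=e^\Omega\Lambda e^{-\Omega}$ for all small $(\Omega,N)\in\K\times\D$. We have thus found a continuous two-sided local inverse of $\Psi$.
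\end{proof}

\section{Upper bounds on the number of local minimizers}\label{sec:upper}

\subsection{Arbitrary inputs}

We first bound the number of wells. Following the approach of \cite{DHOST}, we complexify the stationarity conditions.

\begin{theorem}\label{thm:upper}
For every $A\in\Cnn$,
\[ w(d_A)\le\frac{4^{n^2-n}}{n!}\binom{n^2+n}{2n}\le(2n)^n4^{n^2}. \]
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. Since the sets $\{A:w(d_A)\ge r\}$ are open, we may assume that $A$ satisfies the conclusions of Theorem \ref{thm:NZ}. By \eqref{eq:nuw}, $f_A$ then has at least $n!\,w(d_A)$ stationary points with nonsingular Hessian.

The flag manifold is contained in the complex manifold $\mathcal M=GL_n(\C)/(\C^*)^n$. For $[Q]\in\mathcal M$ set $B=Q^{-1}AQ$ and $B'=Q^{-1}A^*Q$, and define the holomorphic function $g([Q])=\sum_iB_{ii}B'_{ii}$. On $\mathcal F_n$ we have $g=\|A\|_F^2-f_A$. Near a point $[Q_0]$ with $Q_0$ unitary, $\mathcal M$ is parametrized by $[Q_0e^\Omega]$ with $\diag(\Omega)=0$, and $\mathcal F_n$ by the skew-Hermitian such $\Omega$. A real basis of the latter space of matrices is a complex basis of the former. Therefore, a stationary point of $f_A$ with nonsingular Hessian is a stationary point of $g$ with nonsingular Hessian, and so it is an isolated stationary point of $g$.

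The derivative of $g$ in the direction $Q\Omega$ is $\tr\big(([\diag(B'),B]+[\diag(B),B'])\Omega\big)$. Let $q_i$ be the columns of $Q$, let $p_i^T$ be the rows of $Q^{-1}$, and put $\lambda_i=B_{ii}$, $\lambda_i'=B'_{ii}$. At a stationary point,
\begin{equation}\label{eq:system}
\begin{aligned}
 p_i^Tq_j&=0 &&(i\ne j),\\
 p_i^T\big((\lambda_i'-\lambda_j')A+(\lambda_i-\lambda_j)A^*\big)q_j&=0&&(i\neq j),\\
 p_i^T(A-\lambda_iI)q_i=p_i^T(A^*-\lambda_i'I)q_i&=0&&(1\le i\le n).
\end{aligned}
\end{equation}
View \eqref{eq:system} as a system of $2n^2$ equations in $p_i,q_i\in\mathbb P^{n-1}$ and $(\lambda,\lambda')\in\C^{2n}\subset\mathbb P^{2n}$. On the open set where all $p_i^Tq_i\neq0$, its solutions correspond homeomorphically to the stationary points of $g$. Hence it has at least $n!\,w(d_A)$ isolated solutions.

By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most the coefficient of $y^{2n}\prod_i(u_iv_i)^{n-1}$ in
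\[ \prod_{i\ne j}(u_i+v_j)(u_i+v_j+y)\,\prod_i(u_i+v_i+y)^2 . \]
Setting all $u_i=v_i=1$, we bound this by the coefficient of $y^{2n}$ in $2^{n^2-n}(2+y)^{n^2+n}$, which is $4^{n^2-n}\binom{n^2+n}{2n}$. This proves the first inequality. The second follows from $\binom{n^2+n}{2n}\le(e(n+1)/2)^{2n}$, $n!\ge((n+1)/e)^n$, and $e^3(n+1)/16\le 2n$ for $n\ge2$.
\end{proof}

\subsection{Inputs with infinitely many local minimizers}

Let $\V_n^\circ$ be the open subset of $\V_n$ formed by the matrices with distinct eigenvalues. If $\Lambda\in\V_n^\circ$, then in Lemma \ref{lem:chart} the set $\D$ is a vector space and $\Psi$ is an analytic immersion at the origin. Thus $\V_n^\circ$ is an embedded real analytic manifold of dimension $n^2+n$. It is connected, because so are $U(n)$ and the set of $n$-tuples of distinct complex numbers. Consider its normal bundle and the endpoint map,
\[ \mathcal B=\{(X,R): X\in\V_n^\circ,\ R\perp\mathcal T_X\V_n^\circ\},\qquad \eta(X,R)=X+R, \]
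and let $L_{X,R}$ be the Weingarten map of $\V_n^\circ$ at $X$ in the direction $R$. We recall three standard facts. The point $X\in\V_n^\circ$ is stationary for $d_A$ if and only if $(X,A-X)\in\mathcal B$. In that case the Hessian of $d_A$ at $X$ is $2(I-L_{X,A-X})$. Finally, the Jacobian determinant of $\eta$ at $(X,R)$ is $\det(I-L_{X,R})$.

\begin{proposition}\label{prop:codim}
The set $\{A\in\Cnn:\nu(A)=\infty\}$ is contained in a closed semialgebraic set of real codimension at least $2$.
\end{proposition}

\begin{proof}
All the sets below are semialgebraic, and we use the standard properties of their dimension \cite[Sections 2.8 and 9.3]{BCR}. In particular, taking closures does not increase the dimension.

Suppose first that $d_A$ has a local minimizer $X$ with $r<n$ distinct eigenvalues, of multiplicities $k_1,\dots,k_r$. We count parameters as in \cite[Lemma 3.3]{NZ}. Put $s=\sum_ak_a^2$. The matrices $X$ with these multiplicities form a set of dimension $n^2-s+2r$. For every normal $N$ commuting with $X$, the line $X+\R N$ lies in $\V_n$. Such $N$ span the commutant of $X$, which has real dimension $2s$, and so $A-X$ is orthogonal to the commutant. It is also orthogonal to the tangent space of the unitary orbit of $X$, which has dimension $n^2-s$ and is itself orthogonal to the commutant. Thus $A-X$ lies in a space of dimension $n^2-s$ determined by $X$. The inputs of this kind have therefore codimension at least $2(s-r)\ge6$.

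For any other input with $\nu(A)=\infty$, the fiber $\eta^{-1}(A)$ is infinite. Being semialgebraic, it contains an arc, and this arc lies in the set $\Sigma\subset\mathcal B$ of critical points of $\eta$. The manifold $\mathcal B$ is connected and has dimension $2n^2$, and the analytic function $\det(I-L_{X,R})$ equals $1$ for $R=0$. Hence $\dim\Sigma\le2n^2-1$. The set of points over which $\eta|_\Sigma$ has a fiber of positive dimension has then dimension at most $2n^2-2$.
\end{proof}

For $n=2$ the codimension is exactly $2$, because every defective $2\times2$ matrix has infinitely many nearest normal matrices \cite[Section 3.1]{NZ}. We can now express $\mu(n)$ in terms of wells.

\begin{corollary}\label{cor:mu}
It holds $\mu(n)=\max_{A\in\Cnn}w(d_A)$, and $\nu(A)=\mu(n)$ for all $A$ in a nonempty open set.
\end{corollary}

\begin{proof}
The maximum $M$ exists by Theorem \ref{thm:upper}, and $\mu(n)\le M$ by \eqref{eq:nuw}. The set where $w(d_A)=M$ is open. Removing from it the closed set of Proposition \ref{prop:codim} leaves a nonempty open set on which $\nu(A)=w(d_A)=M$.
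\end{proof}

\subsection{Gaussian inputs}

On average, the leading term of the exponent in Theorem \ref{thm:upper} can be divided by four. The reason is that $\V_n^\circ$ is a minimal submanifold. Averaging by integration over the normal bundle is the method of \cite{DHOST}, and our estimate of the Jacobian is of the kind used in \cite{Brendle}.

\begin{theorem}\label{thm:gauss}
If the entries of $A\in\Cnn$ are independent standard complex Gaussian variables, then $\EE\,\nu(A)\le2^{n(n-1)/2}$.
\end{theorem}

\begin{proof}
Let $X\in\V_n^\circ$ be diagonal. Conjugation by a diagonal unitary matrix is an isometry of $\Cnn$ that preserves $\V_n^\circ$ and fixes $X$. It therefore fixes the mean curvature vector at $X$, which must then be diagonal. Diagonal matrices are tangent to $\V_n^\circ$ at $X$, so this vector is zero. By unitary invariance, $\tr L_{X,R}=0$ on all of $\mathcal B$. The arithmetic-geometric mean inequality now gives $0\le\det(I-L_{X,R})\le1$ on the set $\mathcal B^+$ where $I-L_{X,R}$ is positive semidefinite.

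By Theorem \ref{thm:NZ}, almost surely $\nu(A)$ is at most the cardinality of $\eta^{-1}(A)\cap\mathcal B^+$. Since $\V_n^\circ$ is a cone, $X\perp R$ on $\mathcal B$. The area formula, followed by integration over the normal spaces, yields
\[ \EE\,\nu(A)\le\pi^{-n^2}\int_{\mathcal B^+}\det(I-L_{X,R})\,e^{-\|X\|_F^2-\|R\|_F^2}\le\pi^{-(n^2+n)/2}\int_{\V_n^\circ}e^{-\|X\|_F^2}. \]
Write $X=QDQ^*$, where $[Q]\in\mathcal F_n$ and $D$ is diagonal with entries $\lambda_i$. This parametrization covers $\V_n^\circ$ exactly $n!$ times. With $\Omega=Q^*dQ$,
\[ \|dX\|_F^2=\sum_i|d\lambda_i|^2+2\sum_{i<j}|\lambda_i-\lambda_j|^2|\Omega_{ij}|^2, \]
so the volume element is $2^{n(n-1)/2}|\Delta(\lambda)|^2\prod_id^2\lambda_i\prod_{i<j}d^2\Omega_{ij}$. Choosing the columns of $Q$ one at a time, we see that the total mass of $\prod_{i<j}d^2\Omega_{ij}$ is $\prod_{j=1}^{n-1}\mathrm{vol}(\mathbb P^j)=\prod_{j=1}^{n-1}\pi^j/j!$. Moreover \cite{Ginibre},
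\[ \int_{\C^n}|\Delta(\lambda)|^2e^{-\sum_i|\lambda_i|^2}=\pi^n\prod_{j=1}^nj! . \]
Multiplying and dividing by $n!$, we get $\int_{\V_n^\circ}e^{-\|X\|_F^2}=2^{n(n-1)/2}\pi^{(n^2+n)/2}$.
\end{proof}

\section{Inputs with many local minimizers}\label{sec:lower}

We now show that $\mu(n)$ bounds the number of wells of three successively simpler families of functions. They are defined on block diagonal normal matrices, on tuples of unitary matrices, and on pairs of orthogonal projectors.

\subsection{Coupling the diagonal blocks}

Fix a partition $n=n_1+\dots+n_p$, and let $\D$ be the set of normal matrices that are block diagonal with respect to it. The inputs in the proof of Proposition \ref{prop:blocks} are perturbations of $\Lambda+[\Lambda,H]$, with $\Lambda$ diagonal and $H$ Hermitian. The latter is a $\Delta H$-matrix in the terminology of \cite{Gabriel,Ruhe}.

\begin{proposition}\label{prop:blocks}
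Let $C\in\Cnn$ be block diagonal, and let $H\in\Cnn$ be Hermitian with zero diagonal blocks. Then the function
\[ F_{C,H}:\D\to\R,\qquad F_{C,H}(N)=\|C-N\|_F^2-\|[\skeww(N),H]\|_F^2 \]
satisfies $w(F_{C,H})\le\mu(n)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:chart} to $\Lambda=\bigoplus_{a=1}^p aI_{n_a}$. The set $\D$ in that lemma is the present one, and $\K$ consists of the skew-Hermitian matrices with zero diagonal blocks. Define
\[ R=[\Lambda,H]\in\K,\qquad A_t=\Lambda+R+tC . \]
Uniformly for $(\Omega,N)$ in compact subsets of $\K\times\D$,
\[ A_t-\Psi(t\Omega,tN)=R+t\big(C-N+[\Lambda,\Omega]\big)-t^2\Big([\Omega,N]+\tfrac12[\Omega,[\Omega,\Lambda]]\Big)+O(t^3). \]
The matrix $R$ is orthogonal to the block diagonal matrix $C-N$. It is also orthogonal to $[\Lambda,\Omega]$, $[\Omega,[\Omega,\Lambda]]$ and $[\Omega,\herm(N)]$, which are Hermitian. In addition, $C-N\perp[\Lambda,\Omega]$. Writing $K=\skeww(N)$, we conclude that
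\[ G_t(\Omega,N):=t^{-2}\big(d_{A_t}(\Psi(t\Omega,tN))-\|R\|_F^2\big) \]
converges uniformly on compact sets to
\[ G(\Omega,N)=\|C-N\|_F^2+\|[\Lambda,\Omega]\|_F^2-2\langle R,[\Omega,K]\rangle . \]
Since $K$ is skew-Hermitian, $\Lambda$ is Hermitian, and the two commute,
\[ \langle R,[\Omega,K]\rangle=\langle[K,R],\Omega\rangle=\langle[\Lambda,[K,H]],\Omega\rangle=\langle[K,H],[\Lambda,\Omega]\rangle . \]
Completing the square,
\[ G(\Omega,N)=F_{C,H}(N)+\big\|[\Lambda,\Omega]-[K,H]\big\|_F^2 . \]

The map $\Omega\mapsto[\Lambda,\Omega]$ is a linear bijection from $\K$ onto the Hermitian matrices with zero diagonal blocks, and $[K,H]$ is such a matrix. Hence the last term vanishes for exactly one $\Omega=\Omega(N)$, which depends continuously on $N$. If $W$ is a well of $F_{C,H}$, it follows that $\{(\Omega(N),N):N\in W\}$ is a well of $G$.

Suppose that $F_{C,H}$ has $r$ pairwise disjoint wells. Then so does $G$, and by Lemma \ref{lem:persist} so does $G_t$ for small $t$, within a fixed compact set. When $t$ is small enough, multiplication by $t$ sends this compact set into the neighborhood of Lemma \ref{lem:chart}. Therefore $w(d_{A_t})\ge r$, and Corollary \ref{cor:mu} gives $r\le\mu(n)$.
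\end{proof}

\begin{remark}\label{rem:mono}
For $p=2$ and $H=0$, Proposition \ref{prop:blocks} gives $\mu(n_1+n_2)\ge\mu(n_1)\mu(n_2)$. In particular, $\mu$ is nondecreasing.
\end{remark}

\subsection{Unitary matrices and orthogonal projectors}

Next, we choose the diagonal blocks of $C$ so that their nearest normal matrices form a copy of the unitary group. For $m=1$, Lemma \ref{lem:gadget} is a rescaling of \cite[Example 3.7]{NZ}.

\begin{lemma}\label{lem:gadget}
The normal matrices nearest to $J=\begin{bmatrix}0&2I_m\\0&0\end{bmatrix}$ are precisely the matrices $\begin{bmatrix}0&I_m\\U&0\end{bmatrix}$ with $U\in U(m)$. Their squared distance from $J$ is $2m$.
\end{lemma}

\begin{proof}
Let $N=\begin{bmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{bmatrix}$ be normal. The trace of the top left block of $NN^*=N^*N$ gives $\|N_{12}\|_F=\|N_{21}\|_F$. Hence
\[ \|J-N\|_F^2=\|N_{11}\|_F^2+\|N_{22}\|_F^2+2\|N_{12}-I\|_F^2+2m . \]
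This equals $2m$ if and only if $N_{11}=N_{22}=0$ and $N_{12}=I$. A matrix with these three blocks is normal if and only if $N_{21}$ is unitary.
\end{proof}

For $U\in U(m)$, define the Hermitian involution $S(U)=\begin{bmatrix}0&U^*\\U&0\end{bmatrix}$. By an affine function of $(U_1,\dots,U_p)$ we mean a real-valued affine function of the real and imaginary parts of their entries.

\begin{proposition}\label{prop:unitary}
Let $H_{ab}\in\C^{2m\times2m}$ for $1\le a<b\le p$, and let $\ell$ be an affine function. Then the function
\begin{equation}\label{eq:Theta}
 \Theta(U_1,\dots,U_p)=\sum_{a<b}\tr\big(S(U_a)H_{ab}S(U_b)H_{ab}^*\big)+\ell(U_1,\dots,U_p)
\end{equation}
on $U(m)^p$ satisfies $w(\Theta)\le\mu(2mp)$.
\end{proposition}

\begin{proof}
Take $p$ blocks of size $2m$, and set $C_0=\bigoplus_{a=1}^p\ii J$. By Lemma \ref{lem:gadget}, the function $F(N)=\|C_0-N\|_F^2-2mp$ is nonnegative on $\D$. Its zero set $\mathcal Z\cong U(m)^p$ consists of the matrices
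\[ N=\bigoplus_{a=1}^p\ii\begin{bmatrix}0&I\\U_a&0\end{bmatrix},\qquad U_a\in U(m). \]
For these, $\skeww(N)=\frac{\ii}2(S+S_0)$, where $S=\bigoplus_aS(U_a)$ and $S_0=\bigoplus_aS(I)$. Let $H$ be the Hermitian matrix with zero diagonal blocks and with blocks $H_{ab}$ above the diagonal. Because $S^2=I$, we have $\|[S,H]\|_F^2=2\|H\|_F^2-2\tr(SHSH)$. Thus, on $\mathcal Z$,
\[ -\|[\skeww(N),H]\|_F^2=\tfrac12\tr(SHSH)-\tfrac12\langle[S,H],[S_0,H]\rangle+\text{const}. \]
The first term on the right is the sum in \eqref{eq:Theta}, and the second is affine. Up to a constant, every affine function of $(U_1,\dots,U_p)$ has the form $-2\langle C_1,N\rangle$ with $C_1$ block diagonal. We can therefore choose $C_1$ so that
\[ G(N)=-\|[\skeww(N),H]\|_F^2-2\langle C_1,N\rangle \]
agrees with $\Theta$ on $\mathcal Z$, up to a constant. On the other hand, for every $t>0$ the function $F+tG$ differs by a constant from $F_{C_0+tC_1,\sqrt t H}$ on all of $\D$. Proposition \ref{prop:blocks} gives $w(t^{-1}F+G)\le\mu(2mp)$, and the statement follows from Lemma \ref{lem:persist}.
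\end{proof}

In the last reduction we force four unitary matrices to be Hermitian and equal in pairs. What remains are two orthogonal projectors, which can be coupled through eight arbitrary matrices.

\begin{proposition}\label{prop:proj}
Let $B_1,\dots,B_8\in\C^{m\times m}$. Then the function
\[ \Phi(P,P')=\sum_{j=1}^8\|PB_jP'\|_F^2, \]
defined on the pairs of orthogonal projectors in $\C^{m\times m}$, satisfies $w(\Phi)\le\mu(8m)$.
\end{proposition}

\begin{proof}
Let $E_\pm=\frac1{\sqrt2}\begin{bmatrix}I_m\\\pm I_m\end{bmatrix}$, so that $\begin{bmatrix}E_+&E_-\end{bmatrix}$ is unitary. Direct multiplication shows that
\begin{equation}\label{eq:Epm}
 E_\pm^*S(U)E_\pm=\pm\herm(U),\qquad E_+^*S(U)E_-=\skeww(U).
\end{equation}
On $U(m)^4$, define
\[ F=2m-\langle\herm(U_1),\herm(U_2)\rangle-\langle\herm(U_3),\herm(U_4)\rangle . \]
For a unitary $U$ we have $\|\herm(U)\|_F^2\le m$, with equality if and only if $U$ is Hermitian. By the Cauchy--Schwarz inequality, $F\ge0$, and $F=0$ precisely when
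\begin{equation}\label{eq:zero}
 U_1=U_2=2P-I,\qquad U_3=U_4=2P'-I
\end{equation}
for some orthogonal projectors $P,P'$.

Relabel $B_1,\dots,B_8$ as $B_{ab}^\pm$, with $a\in\{1,2\}$ and $b\in\{3,4\}$. For these indices set $H_{ab}=E_+B_{ab}^+E_+^*+E_-B_{ab}^-E_-^*$, and define
\[ G=\sum_{a\le2<b}\tr\big(S(U_a)H_{ab}S(U_b)H_{ab}^*\big)+\Re\sum_{j=1}^8\tr\big(U_1B_jB_j^*+B_jU_3B_j^*+B_jB_j^*\big). \]
If $U$ is Hermitian, \eqref{eq:Epm} gives $S(U)=E_+UE_+^*-E_-UE_-^*$. Hence, on the set \eqref{eq:zero}, the first sum in $G$ equals $\sum_j\tr(U_1B_jU_3B_j^*)$, and
\[ G=\sum_{j=1}^8\tr\big((I+U_1)B_j(I+U_3)B_j^*\big)=4\,\Phi(P,P'). \]
Finally, by \eqref{eq:Epm}, the function $t^{-1}F+G$ has the form \eqref{eq:Theta} with $p=4$ and $H_{12}=H_{34}=t^{-1/2}E_+E_-^*$. Proposition \ref{prop:unitary} and Lemma \ref{lem:persist} conclude the proof.
\end{proof}

\subsection{Counting the zeros of $\Phi$}

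It remains to choose the matrices $B_j$ so that $\Phi$ has many isolated zeros. These zeros correspond to subrepresentations of a representation of the Kronecker quiver with eight arrows. The idea of counting subrepresentations by a Chern class is due to Crawley-Boevey \cite{CB}; see also \cite{DSW}. Lemma \ref{lem:chern} derives the case that we need, in the form of an integral with nonnegative integrand. We denote by $\mathbb T^k$ the product of $k$ unit circles, with its Haar probability measure.

\begin{lemma}\label{lem:chern}
Let $m=5k$. For almost every $B_1,\dots,B_8\in\C^{m\times m}$, the number of pairs of orthogonal projectors $P,P'$ of rank $k$ with $\Phi(P,P')=0$ is
\begin{equation}\label{eq:ck}
 c_k=\frac1{(k!)^2}\int_{\mathbb T^k\times\mathbb T^k}|\Delta(z)|^2\,|\Delta(\zeta)|^2\prod_{i,j=1}^k|z_i+\zeta_j|^8\,dz\,d\zeta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the Grassmannian of $k$-dimensional subspaces of $\C^{5k}$. Let $V$ be the complex conjugate of the range of $P$, and let $V'$ be the range of $P'$. Then $\Phi(P,P')=0$ if and only if the eight bilinear forms $v^TB_jv'$ vanish on $V\times V'$.

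Consider the holomorphic vector bundle $\mathcal E$ on $\mathcal G\times\mathcal G$ whose fiber at $(V,V')$ is the space of $8$-tuples of bilinear forms on $V\times V'$. Its rank is $8k^2=\dim_\C(\mathcal G\times\mathcal G)$. By restriction, each tuple $(B_j)$ defines a holomorphic section, and the values of these sections fill every fiber. By the parametric transversality theorem, almost every such section is transverse to the zero section. Its zeros are then finitely many, and their number is the degree of the top Chern class of $\mathcal E$.

This class is $\prod_{i,j}(x_i+y_j)^8$, where $x_1,\dots,x_k$ and $y_1,\dots,y_k$ are the Chern roots of the dual tautological subbundles of the two factors. The Schur polynomial $s_\lambda(x)$ has degree $1$ on $\mathcal G$ for $\lambda=(4k,\dots,4k)$, and degree $0$ for every other partition \cite[Section 14.7]{Fulton}. For this $\lambda$ we have $s_\lambda(x)=(x_1\cdots x_k)^{4k}$. The required number is thus the coefficient of $(x_1\cdots x_k)^{4k}(y_1\cdots y_k)^{4k}$ when $\prod_{i,j}(x_i+y_j)^8$ is expanded in the basis of products of Schur polynomials.

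Schur polynomials are the characters of irreducible representations of $U(k)$, and so they are orthonormal on $\mathbb T^k$ for the weight $|\Delta(z)|^2/k!$. The coefficient is therefore
\[ \frac1{(k!)^2}\int_{\mathbb T^k\times\mathbb T^k}|\Delta(z)|^2\,|\Delta(\zeta)|^2\prod_{i,j=1}^k\frac{(z_i+\zeta_j)^8}{z_i^4\zeta_j^4}\,dz\,d\zeta . \]
To obtain \eqref{eq:ck}, note that $(z_i+\zeta_j)^2/(z_i\zeta_j)=|z_i+\zeta_j|^2$ on the unit circle.
\end{proof}

\begin{lemma}\label{lem:ck}
For every $k\ge1$, it holds $c_k\ge16^{k^2}$.
\end{lemma}

\begin{proof}
Since $c_1=\binom84=70$, we may assume $k\ge2$. Let $z_j=e^{2\ii s_j}$ and $\zeta_j=e^{2\ii s_j'}$, where all the variables $s_j,s'_j$ are independent, and $s_j,s_j'$ are uniform on $[\frac{j-1}k,\frac jk]$. Then $(z,\zeta)$ is uniform on a box of Haar measure $(\pi k)^{-2k}$. Permuting the $z_j$ and the $\zeta_j$ produces $(k!)^2$ boxes with disjoint interiors, which contribute equally to \eqref{eq:ck}. Discarding the rest of the domain and using Jensen's inequality,
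\begin{equation}\label{eq:jensen}
 \log c_k\ge-2k\log(\pi k)+8\sum_{i,j}\EE\log|z_i+\zeta_j|+2\sum_{i\ne j}\EE\log|z_i-z_j| .
\end{equation}

Let $u$ be the difference of two independent uniform variables on $[0,1]$. Its density is $1-|u|$, and so $\EE u^2=\frac16$, $\EE u^4=\frac1{15}$ and $\EE\log|u|=-\frac32$. Put $\alpha=\EE\log(2\cos u)$ and $\beta=\EE\log|2\sin u|$. Splitting the unit square into $k^2$ equal squares, we see that the first sum in \eqref{eq:jensen} is $k^2\alpha$. In the second sum the $k$ diagonal squares are missing, so it equals
\[ k^2\beta-k\,\EE\log|2\sin(u/k)|\ \ge\ k^2\beta-k\Big(\log\frac2k-\frac32\Big). \]
Consequently,
\[ \log c_k\ge(8\alpha+2\beta)k^2-(2\log(2\pi)-3)k . \]

The Taylor series of $-\log\cos u=\frac{u^2}2+\frac{u^4}{12}+\cdots$ and $-\log\frac{\sin u}u=\frac{u^2}6+\cdots$ have nonnegative coefficients, while $-\log\cos1<\frac58$ and $-\log\sin1<\frac15$. Hence, for $|u|\le1$,
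\[ \log\cos u\ge-\frac{u^2}2-\frac{u^4}8,\qquad\log\frac{\sin u}u\ge-\frac{u^2}5 . \]
It follows that $\alpha\ge\log2-\frac1{12}-\frac1{120}$ and $\beta\ge\log2-\frac32-\frac1{30}$, so that $8\alpha+2\beta\ge10\log2-\frac{19}5>3.13$. Since $2\log(2\pi)-3<0.68$ and $k\ge2$, we get $\log c_k>2.79\,k^2>k^2\log16$.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
For every $n\ge1$,
\[ 16^{\lfloor n/40\rfloor^2}\le\mu(n)\le(2n)^n4^{n^2}, \]
and in particular $\mu(n)=2^{\Theta(n^2)}$. Moreover:
\begin{enumerate}
\item For every $A\in\Cnn$, the function $d_A$ has at most $\mu(n)$ strict local minimizers. For $A$ outside a semialgebraic set of real codimension at least $2$, it has no other local minimizers.
\item There is a nonempty open set of inputs $A$ for which $d_A$ has exactly $\mu(n)$ local minimizers. For almost every $A$ in this set, only one of them is global, and $f_A$ has exactly $n!\,\mu(n)$ local minimizers on $\mathcal F_n$, all with positive definite Hessian.
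\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound and the two items follow from Theorem \ref{thm:NZ}, Theorem \ref{thm:upper}, Proposition \ref{prop:codim} and Corollary \ref{cor:mu}. For the lower bound we may assume $k=\lfloor n/40\rfloor\ge1$. Choose $B_1,\dots,B_8$ as in Lemma \ref{lem:chern}, with $m=5k$. The pairs of projectors of rank $k$ form an open subset of the domain of $\Phi$, and on this subset $\Phi\ge0$ has exactly $c_k$ zeros. Each of them is therefore a strict local minimizer. By Remark \ref{rem:mono}, Proposition \ref{prop:proj} and Lemma \ref{lem:ck},
\[ \mu(n)\ge\mu(40k)\ge w(\Phi)\ge c_k\ge16^{k^2}. \qedhere \]
\end{proof}

\section{The real case}\label{sec:real}

For $A\in\Rnn$, let $d_A^\R$ be the restriction of $d_A$ to the real normal matrices. Let $\nu_\R(A)$ be the number of its local minimizers, and let $\mu_\R(n)$ be the supremum of the finite values of $\nu_\R$ on $\Rnn$.

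In place of Proposition \ref{prop:codim} we use \cite[Corollary 4.3]{DIL}. It implies that, if $h$ is a proper lower semicontinuous semialgebraic function, then $h-\langle v,\cdot\rangle$ has finitely many local minimizers in its domain for all $v$ in a dense open set. Take $h(X)=\|X\|_F^2$ for real normal $X$ and $h(X)=+\infty$ otherwise, and let $v=2A$. We find that $\nu_\R$ is finite on a dense open subset of $\Rnn$.

\begin{theorem}\label{thm:real}
For every $n\ge1$,
\[ 16^{\lfloor n/80\rfloor^2}\le\mu_\R(n)\le3^{n^2}, \]
and $\nu_\R(A)=\mu_\R(n)$ for all $A$ in a nonempty open subset of $\Rnn$.
\end{theorem}

\begin{proof}
Suppose that $d_A^\R$ has $r$ pairwise disjoint wells. By Lemma \ref{lem:persist}, for small $t>0$ so does the polynomial
\[ t^{-1}\|XX^T-X^TX\|_F^2+\|A-X\|_F^2 \]
on $\Rnn$. By Sard's theorem, we can add an arbitrarily small linear term so that all the real stationary points have nonsingular Hessian, and by Lemma \ref{lem:persist} there are still $r$ disjoint wells. Each contains a nonsingular solution of a system of $n^2$ equations of degree at most $3$ in $n^2$ unknowns. B\'ezout's theorem gives $r\le3^{n^2}$. As in Corollary \ref{cor:mu}, it follows that $\mu_\R(n)=\max_Aw(d_A^\R)\le3^{n^2}$ and that $\nu_\R=\mu_\R(n)$ on a nonempty open set.

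For the lower bound, let $n\ge2$ and $m=\lfloor n/2\rfloor$. By Theorem \ref{thm:main}, it suffices to show that $\mu_\R(n)\ge\mu(m)$. For $X,Y\in\R^{m\times m}$, set
\[ \varphi(X+\ii Y)=\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}. \]
The map $\varphi$ is injective, preserves products and adjoints, and doubles squared Frobenius norms. In what follows, the last $1\times1$ direct summand and the variable $x$ are to be omitted when $n$ is even.

Apply Lemma \ref{lem:chart} with $\mathbb F=\R$ and $\Lambda=\varphi(\ii I)\oplus0$. Then $\D$ consists of the matrices $N=\varphi(Z)\oplus x$ with $Z\in\V_m$ and $x\in\R$. Choose $A\in\C^{m\times m}$ with $w(d_A)=\mu(m)$, and set $C=\varphi(A)\oplus0$. The matrix $C-N$ commutes with $\Lambda=-\Lambda^T$, and hence it is orthogonal to $[\Lambda,\Omega]$. Thus, uniformly on compact sets as $t\to0$,
\[ t^{-2}d^\R_{\Lambda+tC}(\Psi(t\Omega,tN))\longrightarrow\|C-N+[\Lambda,\Omega]\|_F^2=2\,d_A(Z)+x^2+\|[\Lambda,\Omega]\|_F^2 . \]
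The last term is positive definite on $\K$, so the limit has $\mu(m)$ pairwise disjoint wells. As at the end of the proof of Proposition \ref{prop:blocks}, Lemmas \ref{lem:persist} and \ref{lem:chart} give $w(d^\R_{\Lambda+tC})\ge\mu(m)$ for small $t$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that the largest finite number of local minimizers of the nearest normal matrix problem is $2^{\Theta(n^2)}$, over both $\C$ and $\R$, and that it is attained on open sets of inputs. We have not determined the constant in the exponent: asymptotically, our bounds place $n^{-2}\log_2\mu(n)$ between $1/400$ and $2$. Our open sets arise from successive limits and may be very small, so there is no conflict with the experiments in \cite{NZ}, where most small Gaussian inputs showed a single local minimizer. Whether a large Gaussian input typically has many local minimizers is a question that Theorem \ref{thm:gauss} leaves open.

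\end{document}
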